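# Deliberation in Data-Distributed Weighted Majority: Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a team of online learners gains by talking before it votes. As in Distributed Weighted Majority, $N$ deterministic agents share $P$ experts, classify private examples simultaneously, and pool their feedback afterwards. We also allow $b$ bits per agent before each vote. When the best expert makes $k\le N/100$ errors, we determine the optimal number of mistakes up to an absolute constant per agent, for all $N$, $P$ and $b$. With a perfect expert and no talking, the average per agent is $\log_2P-\frac12\log_2\min\{N,P\}+O(1)$, so agents should not all use the same voting rule. For fixed $N$ and $\ln P\ll k\le P^{o(1)}$, we determine the second-order term with its exact constant. The team matches a serial learner to this order if and only if $b\ge P^{1-o(1)}$ (for $N\ge2$).

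## 1. Introduction

Consider a group of agents who consult the same experts but face different cases. They can compare notes after the outcomes are known, and they may also have time for a few words before they act. In the Distributed Weighted Majority (DWM) algorithms of Ouyang and Gray (2011), only the first kind of exchange occurs, and all agents apply the same voting rule to the same weights. Is it right for them to vote alike? And what would a few words beforehand be worth?

The second question also concerns parallel computing. Weights can be synchronized between requests, but a message about the current examples delays the answer, so it is natural to budget such messages separately. The bound for DWM contains a term $N\log P$ where a serial learner has $\log P$. We want to know how much of this is caused by late labels and how much by agents not seeing each other's examples.

We answer both questions in two regimes. Let $M^*$ be the optimal worst-case total number of mistakes. For $k\le N/100$, Theorem 3.6 gives

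$$M^*=N\log_2\frac PQ+c_N\log_2Q+O(N),\qquad Q=\min\Big\{P,\frac{N(b+1)}{k+1}\Big\},$$

with an explicit $c_N\in[N/2,(N+1)/2]$. For fixed $N$, $b+1=P^{\theta+o(1)}$ and $\ln P\ll k\le P^{o(1)}$, Theorem 4.3 gives

$$M^*=2k+(2+o(1))\sqrt{\big(N(1-\theta)+\theta\big)\,k\ln P}.$$

Our algorithms deliberate by one simultaneous broadcast. The lower bounds allow arbitrary interaction.

### 1.1 Related Work

For a single deterministic learner, the standard algorithms are Halving (see Littlestone, 1988), Weighted Majority (Littlestone & Warmuth, 1994) and Binomial Weights (Cesa-Bianchi et al., 1996). Randomization roughly halves their bounds (Cesa-Bianchi et al., 1997; Brânzei & Peres, 2019; Filmus et al., 2023). With a perfect expert, following a majority of relative size $x$ with probability $1+\log_4x$ costs at most $\frac12\log_2P$ expected mistakes (Karlin & Peres, 2017). Our committee rule is modelled on this rule. We claim nothing new for $N=1$.

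In learning with delayed or batched feedback, a single learner makes all the predictions (Weinberger & Ordentlich, 2002; Mesterharm, 2005; Joulani et al., 2013; Qiao & Wu, 2026). Work on distributed experts limits communication about past losses (Kanade et al., 2012; Woodruff & Zhou, 2026). Here that communication is free, and we limit communication about current advice. Cosson and Massoulié (2024) use deterministic teams in place of randomization for metrical task systems. For the team problem studied here, the closest earlier result we know is the DWM upper bound.

Our lower bounds combine the rectangle property of communication protocols (Yao, 1979) with the sequential coupling of Marton (1986). The choice of votes by averaging over signs in Section 4 is an idea from vector balancing (see Spencer, 1977).

## 2. Setup and Meta-Algorithm

There are $N\ge1$ agents $\mathcal A_i$ and $P\ge2$ shared experts. In each round, $\mathcal A_i$ privately receives the advice $x_i\in\{0,1\}^P$ of the experts on its own example. The agents are deterministic and follow Algorithm 1.

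> **Algorithm 1: Distributed voting with deliberation.** In each round:
> 1. **Deliberate.** The agents write at most $bN$ bits in total on a public board. The history and the board determine who writes next and when to stop.
> 2. **Vote.** $\mathcal A_i$ chooses $y_i\in\{0,1\}$ from $x_i$, the board and the history.
> 3. **Share.** The labels $l_i\in\{0,1\}$ are revealed, and all advice, votes and labels join the common history.

We say that agents make *mistakes* and experts make *errors*. Let $M$ count the mistakes of all agents, let $e_p$ count the errors of expert $p$ over all agents, and let $m_*=\min_pe_p$. For integers $k,b\ge0$, define $M^*=M^*(N,P,k,b)$ as the least bound on $M$ that a team can guarantee on all finite sequences with $m_*\le k$. The team knows these parameters and has unlimited computation. Throughout, $S=N(b+1)$ and $d$ denotes Hamming distance.

The algorithm DWM-I of Ouyang and Gray has $b=0$. Each agent votes with the majority under the weights $\alpha^{e_p/N}$, where $0<\alpha<1$. The following is their social bound.

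**Lemma 2.1** (Ouyang & Gray, 2011). *DWM-I satisfies $M\ln\frac2{1+\alpha}\le m_*\ln\frac1\alpha+N\ln P$.*

*Proof.* Suppose $m\ge1$ agents are wrong in a round, and expert $p$ is wrong on a fraction $f_p$ of their examples. The weighted mean of $f_p$ is at least $1/2$. By convexity, $\alpha^{mf_p/N}\le1-f_p(1-\alpha^{m/N})$. The total weight is therefore multiplied by at most $(1+\alpha^{m/N})/2\le((1+\alpha)/2)^{m/N}$. Hence $\alpha^{m_*/N}\le P((1+\alpha)/2)^M{}^{/N}$, where the exponent is $M/N$. ∎

We included a proof because the original derivation uses a per-agent bound, $M_i<2.41(m_*/N+\log_2P)$ at $\alpha=1/2$, which is false. Let two experts always disagree at $\mathcal A_1$, label each of its examples against its vote, and let both experts be right elsewhere. After $T$ rounds, $M_1=T$ and $m_*\le T/2$, which violates the bound for $N\ge2$ and large $T$. We therefore study the social total.

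Both of our lower bounds start from the next lemma. It shows that the environment can make every agent wrong at once while nearly half of the experts are mostly right.

**Lemma 2.2.** *Fix a team, a history and $0<\delta<1/2$. There are labels, random advice vectors and a random set $C$ of experts such that:*

1. *all $N$ agents are wrong;*
2. *each expert belongs to $C$ independently with probability $1/2-\delta$;*
3. *the expected total number of errors made in this round by members of $C$ is at most $S\ln2/(8\delta)$.*

*Proof.* The pair (board, votes) takes at most $2^S$ values. Every written bit and every vote depends only on one agent's advice and on public information. So the inputs that produce a given value form a product set. Choose the largest one, $A_1\times\dots\times A_N$. Then

$$\sum_i\ln\frac{2^P}{|A_i|}\le S\ln2 .$$

Set each label $l_i$ opposite to the vote of $\mathcal A_i$ on this set.

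Draw $\xi_1,\dots,\xi_P$ independently and uniformly from $[0,1)$. We use these same numbers to build every $x_i$, one coordinate at a time. Let $r_{ip}$ be the probability that a uniform element of $A_i$ has $p$-th coordinate $l_i$, given that its earlier coordinates equal those already built. Set $x_{ip}=l_i$ exactly when $\xi_p<r_{ip}$. Each $x_i$ is then uniform on $A_i$, which proves (1). Taking $C=\{p:\xi_p<1/2-\delta\}$ gives (2).

The chain rule for entropy and Pinsker's inequality $\ln2-H(r)\ge2(\frac12-r)^2$ give

$$\sum_{i,p}\mathbb E\big(\tfrac12-r_{ip}\big)^2\le\frac{S\ln2}2 .$$

Since $r_{ip}$ is independent of $\xi_p$,

$$\Pr[p\in C,\ x_{ip}\ne l_i]=\mathbb E\big(\tfrac12-r_{ip}-\delta\big)_+\le\frac{\mathbb E(\frac12-r_{ip})^2}{4\delta}.$$

Summing over $i$ and $p$ proves (3). ∎

Because the team is deterministic, every adaptive strategy for the environment used below yields a fixed input sequence.

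## 3. Distributed Weighted Majority with Few Expert Errors

Assume $k\le N/100$ in this section. Put $a=\lfloor(N+1)/2\rfloor$ and $a'=N+1-a$, and define $c=c_N$ by

$$2^{-a/c}+2^{-a'/c}=1. \tag{1}$$

The left side increases with $c$. It is at most $1$ at $c=a$, and by convexity it is at least $1$ at $c=(N+1)/2$. Thus $N/2\le c\le(N+1)/2\le N$, and $c=(N+1)/2$ for odd $N$.

**Lemma 3.1.** *Given at most three vectors $z_j\in\{0,1\}^N$ and numbers $\gamma_j>0$ with $\sum_j\gamma_j\le1$, there is $y\in\{0,1\}^N$ with $d(y,z_j)\le c\log_2(1/\gamma_j)$ for every $j$.*

*Proof.* Let $r_j=\lfloor c\log_2(1/\gamma_j)\rfloor$. For $i\ne j$ we have $r_i+r_j\ge N$, since otherwise convexity and (1) would give

$$\gamma_i+\gamma_j>2^{-(r_i+1)/c}+2^{-(r_j+1)/c}\ge1.$$

If there are fewer than three vectors, add arbitrary ones with $r_j=N$.

Let $z$ be the coordinatewise majority of the three, and put $d_j=d(z,z_j)$. The vectors differ from $z$ on disjoint sets of coordinates, so $d_i+d_j\le N$ for $i\ne j$. If $d_j\le r_j$ for all $j$, take $y=z$. Otherwise, say $d_1>r_1$, and obtain $y$ by moving $z$ exactly $d_1-r_1$ steps towards $z_1$. Then $d(y,z_1)=r_1$, and for $j\ne1$ we have $d(y,z_j)=d_j+d_1-r_1\le N-r_1\le r_j$. ∎

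Call an expert *live* if $e_p\le k$, and let $n$ be the number of live experts. With $h=2k+1$, a live expert has weight $w_p=1-e_p/h$, and all others have weight zero. Write $W=\sum_pw_p$ and $\pi_p=w_p/W$. Then $n/2<W\le n$ and $\pi_p<2/n$.

The algorithm switches between four voting rules, which we define and analyze in turn. Whenever a rule calls for a choice based on public information, all agents take the lexicographically first valid one.

> **Algorithm 2: Four-rule DWM.** If $b=1$, replace $b$ by $0$. Let $Q_0=S/(k+1)$. In each round, use the first rule that applies:
> 1. **Majority**, if $W>Q_0$.
> 2. **Pool**, if $n\le b$.
> 3. **Committee**, if $W\le N/(k+1)$.
> 4. **Sample**, otherwise.

For a given round, let $m$ be the number of mistakes, $l$ the label vector, $W'$ the new total weight, and $\Delta=\log_2(W/W')$. A *survivor* is an expert that is still live after the round. Note that $\Delta\ge2$ always implies $m\le c\Delta$.

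An expert that makes $e$ errors in the round has its weight multiplied by at most $(1-e/h)_+$. This function is convex. So if $m\ge1$ and the $\pi$-weight of wrong advice averages $f$ over the $m$ mistaken agents, then

$$W'/W\le1-f\min\{1,m/h\}. \tag{2}$$

### Majority

Every agent votes with the weighted majority.

**Lemma 3.2.** *Under this rule, $\Delta\ge\min\{1,2m/N\}$. In particular $m\le N\Delta$.*

*Proof.* Apply (2) with $f\ge1/2$. If $m\ge h$, then $\Delta\ge1$. If $1\le m<h$, then $k\ge1$ and $h\le3k\le N/4$, so $\Delta\ge m/(2h)\ge2m/N$. ∎

### Pool

Every agent publishes the advice of all live experts. Let $x^p\in\{0,1\}^N$ be the advice of expert $p$ across the agents, and let $B(z)$ be the set of live $p$ with $d(x^p,z)\le k$.

Form a graph on the vectors $z$ with $\pi(B(z))>1/4$, joining $z$ and $z'$ when $B(z)\cap B(z')\ne\emptyset$. For each component, let $K$ be the union of its sets $B(z)$. These unions are disjoint, so there are at most three. Let $z_K$ minimize

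$$\bar d_K(z)=\frac1{\pi(K)}\sum_{p\in K}\pi_p\,d(x^p,z)$$

over the component. The agents vote the vector $y$ given by Lemma 3.1 for the vectors $z_K$ and the numbers $\pi(K)$.

**Lemma 3.3.** *Under this rule, $m\le c\Delta$.*

*Proof.* All survivors lie in $B(l)$. If $\pi(B(l))\le1/4$, then $\Delta\ge2$ and we are done. Otherwise $l$ belongs to a component, with union $K$. If $k=0$, that component is a single vector, so $l=z_K$ and Lemma 3.1 gives the claim.

Suppose $k\ge1$. A shortest path has at most five edges, since otherwise its first, third, fifth and seventh vertices would give four disjoint sets of weight above $1/4$. Adjacent vectors are within distance $2k$. Hence $d(x^p,l)\le11k$ for all $p\in K$.

For $0\le e\le11k$ we have $(1-e/h)_+\le1-e/(11k)$. The triangle inequality gives $d(l,z_K)\le\bar d_K(l)+\bar d_K(z_K)\le2\bar d_K(l)$. Therefore

$$\frac{W'}W\le\pi(K)\Big(1-\frac{\bar d_K(l)}{11k}\Big)\le\pi(K)\Big(1-\frac{d(l,z_K)}{22k}\Big).$$

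Since $c\ge22k$, we get $c\Delta\ge c\log_2(1/\pi(K))+d(l,z_K)\ge d(y,l)=m$. ∎

### Committee

This rule uses no deliberation. Each agent is assigned a committee of one or three seats, filled by live experts with repetition allowed. If one label has $\pi$-weight above $3/4$, the agent votes for it. Otherwise it follows the majority of its committee.

A set $D$ of live experts *controls* a committee if it holds a majority of the seats. The committees are chosen so that every $D$ with $1/4\le\pi(D)\le3/4$ controls at most

$$\frac N2\log_2\frac1{1-\pi(D)}+\sqrt{Nn} \tag{3}$$

of them.

**Lemma 3.4.** *Such committees exist. The sum of $m-c\Delta$ over all Committee rounds is at most $O(N)$.*

*Proof.* Let $g=1/\ln4$ and $\kappa=4g-2\in(0,1)$. Independently give each committee three seats with probability $\kappa$ and one seat otherwise, and fill the seats independently from $\pi$. If $\pi(D)=(1+s)/2$ with $|s|\le1/2$, then $D$ controls a given committee with probability

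$$q=(1-\kappa)\frac{1+s}2+\kappa\Big(\frac12+\frac{3s-s^3}4\Big)=\frac12+gs-\frac\kappa4s^3.$$

Using $-\ln(1-s)\ge s+s^2/2+s^3/3$, we obtain

$$\frac12\log_2\frac1{1-\pi(D)}-q\ \ge\ s^2\Big(\frac g2+s\Big(\frac g3+\frac\kappa4\Big)\Big)\ \ge\ s^2(0.36-0.24)\ \ge\ 0.$$

By Hoeffding's inequality, a given $D$ violates (3) with probability at most $e^{-2n}$. There are at most $2^n$ such sets, so suitable committees exist.

Fewer than $2N/(k+1)$ experts are live in the first Committee round, and each can make at most $k$ errors and survive. So over all Committee rounds there are at most $2N$ examples on which a survivor of that round is wrong. Set these examples aside.

Let $D$ be the set of experts that cease to be live in a round, so $W'/W\le1-\pi(D)$. On the remaining examples, all wrong advice from live experts comes from $D$.

- If $\pi(D)<1/4$, none of these examples causes a mistake.
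- If $\pi(D)>3/4$, then $\Delta\ge2$.
- Otherwise a mistake requires $D$ to control the committee, so by (3) there are at most $c\Delta+\sqrt{Nn}$ mistakes.

Rounds of the last kind have $W'\le\frac34W$. Numbering them from $j=0$, the $j$-th has $n\le2N(3/4)^j$. Their terms $\sqrt{Nn}$ therefore sum to $O(N)$. ∎

### Sample

This rule is reached only when $2\le b<n$. Put $\beta=b-1$. Assign to each agent a set $L_i$ of $\beta$ live experts so that, for every set $I$ of agents and every set $D$ of live experts,

$$\sum_{i\in I}|L_i\cap D|\ge\frac{\beta|I||D|}n-\sqrt{\beta N(N+n)}. \tag{4}$$

To see that such sets exist, draw them independently and uniformly. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). So each of the $2^{N+n}$ constraints fails with probability at most $e^{-2(N+n)}$.

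Agent $\mathcal A_i$ publishes the advice of $L_i$. It uses one more bit to say whether it is *divided*, meaning that both labels have $\pi$-weight at least $1/8$ on its example. If at most $16k$ agents are divided, everyone votes with the weighted majority.

Otherwise the round is called *busy*. Let $V(z)$ be the set of live experts whose published advice disagrees with $z\in\{0,1\}^N$ in at most $k$ places, and put

$$\varepsilon=\frac{4kn}{\beta N}+2\Big(\frac{N+n}{\beta N}\Big)^{1/4}.$$

Choose $z_1,\dots,z_4$ in order, stopping early if no candidate remains. The vector $z_j$ maximizes $\pi(V(z))$ among all $z$ with $V(z)\ne\emptyset$ that are farther than $\varepsilon N$ from every earlier choice. The agents vote the vector given by Lemma 3.1 for the choices with $j\le3$, using $\gamma_j=\pi(V(z_j))/(1+6\varepsilon)$.

**Lemma 3.5.** *This rule is well defined. The sum of $m-c\Delta$ over all Sample rounds is at most $O(N)$.*

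*Proof.* First consider a round that is not busy. If $m\le N/2$, Lemma 3.2 gives $m\le c\Delta$. If $m>N/2$, then $m\ge h$ and at most a third of the mistaken agents are divided. So (2) holds with $f\ge\frac23\cdot\frac78+\frac13\cdot\frac12=\frac34$, and $\Delta\ge2$.

Now consider a busy round. Suppose $z$ and $z'$ differ on a set $I$ of more than $\varepsilon N$ agents, and let $D=V(z)\cap V(z')$. Every entry published by an agent in $I$ disagrees with $z$ or with $z'$. So each member of $D$ has at most $2k\le\varepsilon\beta N/(2n)$ such entries. By (4),

$$\frac{\varepsilon\beta N|D|}{2n}\le\sqrt{\beta N(N+n)}\le\frac{\varepsilon^2\beta N}4.$$

Thus $|D|\le\varepsilon n/2$ and $\pi(D)\le\varepsilon$. The chosen sets $V(z_j)$ form at most six pairs, so their weights sum to at most $1+6\varepsilon$. Hence Lemma 3.1 applies, and $\gamma_4\le1/4$ if $z_4$ exists.

All survivors lie in $V(l)$, so $W'/W\le\pi(V(l))$. If some $z_j$ with $j\le3$ is within $\varepsilon N$ of $l$, take the first such $j$. Then $l$ was a candidate at step $j$, so $\pi(V(l))\le(1+6\varepsilon)\gamma_j$, while $m\le c\log_2(1/\gamma_j)+\varepsilon N$. If there is no such $j$, then $l$ was a candidate at step 4, so $\pi(V(l))\le(1+6\varepsilon)/4$, while $m\le2c$. In both cases

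$$m\le c\Delta+c\log_2(1+6\varepsilon)+\varepsilon N\le c\Delta+10\varepsilon N.$$

It remains to sum $\varepsilon$ over the busy rounds. On the examples of the divided agents, the $\pi$-average error rate is at least $1/8$, whereas each survivor has error rate below $1/16$. So the non-survivors have $\pi$-weight at least $1/16$, and $W'\le\frac{15}{16}W$.

Sample rounds have $Q_0/(b+1)<W\le Q_0$, so only $O(\log(b+1))$ rounds are busy. In the $j$-th of them, counting from zero, $n\le2Q_0(15/16)^j$. Since $(k+1)Q_0\le3\beta N$, this gives

$$\varepsilon=O\big((15/16)^{j/4}+\beta^{-1/4}\big).$$

These terms sum to $O(1+\beta^{-1/4}\log(b+1))=O(1)$. ∎

### The optimal bound

**Theorem 3.6.** *Let $0\le k\le N/100$ and $Q=\min\{P,\,N(b+1)/(k+1)\}$. Then*

$$M^*(N,P,k,b)=N\log_2\frac PQ+c_N\log_2Q+O(N),$$

*where the implied constant is absolute. Algorithm 2 attains this bound.*

*Proof. Upper bound.* Replacing $b=1$ by $0$ changes the formula by at most $N$. Since $W$ never increases, the Majority rounds come first. All but the last of them end with $W>Q_0$, so by Lemma 3.2 they cost at most $N\log_2(P/Q)+N$.

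The other rounds start from $W\le Q$, and $W$ always exceeds $1/2$. Their values of $\Delta$ therefore sum to at most $\log_2Q+1$. By Lemmas 3.3–3.5 they cost at most $c\log_2Q+O(N)$.

*Lower bound, first phase.* Fix any team. Let $U=\sum_p(k+1-e_p)_+$ and $v=\sqrt{U/S}$. Initially $v^2=P/Q_0$, where $Q_0=S/(k+1)$. While $v\ge2$, apply Lemma 2.2 with $\delta=1/(4v)$. Counting only the members of $C$, the new value of $U$ has expectation at least

$$\Big(\frac12-\delta\Big)U-\frac{S\ln2}{8\delta}=\frac S2\Big(v^2-\big(\tfrac12+\ln2\big)v\Big)\ge\frac S2(v-1)^2.$$

So some outcome makes all $N$ agents wrong and leaves a new value $v'\ge(v-1)/\sqrt2$. In particular a live expert remains, and $v'+3\ge(v+3)/\sqrt2$.

If this phase never ends, the number of mistakes is unbounded. If it ends after $T$ rounds, then $5>2^{-T/2}\sqrt{P/Q_0}$, and so $T\ge\log_2(P/Q)-5$. At that point at least $Q/2$ experts are live: either $T=0$ and all are live, or the last round left $U\ge S/2$.

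*Lower bound, second phase.* Define $G(t)=1$ for integers $t\le0$, and $G(t)=G(t-a)+G(t-a')$ for $t\ge1$. We claim that $G(t)$ live experts suffice to force $t$ further mistakes while one of them makes no further error.

Give all agents the same advice, with $G(t-a)$ of these experts saying $1$ and the other $G(t-a')$ saying $0$. If at least $a$ agents vote $0$, set every label to $1$. Otherwise at least $a'$ agents vote $1$, and we set every label to $0$. The claim follows by induction.

By (1) and induction, $G(t)\le2^{(t+a'-1)/c}$ for $t\ge1-a'$. So $n$ live experts force at least $c\log_2n-N$ mistakes. The two phases together force at least $N\log_2(P/Q)+c\log_2Q-7N$. ∎

We now compare the theorem with DWM. If all agents use the same voting rule and do not deliberate, identical examples force $N\lfloor\log_2P\rfloor$ mistakes even when $k=0$. A silent team with different rules achieves

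$$\frac{M^*(N,P,0,0)}N=\log_2P-\frac12\log_2\min\{N,P\}+O(1).$$

Once $N\ge P$, this matches the randomized value $\frac12\log_2P$ up to a constant. The advantage depends on the best expert being very accurate: for $k=\lfloor N/100\rfloor$ and $b=0$, the optimum per agent is back at $\log_2P+O(1)$.

Deliberation helps at a logarithmic rate, until the total budget $bN$ reaches about $(k+1)P$. With full deliberation we can sometimes give the value exactly. If $k=0$ and $b\ge P$, every round uses Pool and $W\ge1$, so $M\le c\log_2P$. For odd $N$ we also have $G(ja)=2^j$. Hence, for odd $N$ and $P$ a power of two,

$$M^*(N,P,0,P)=\frac{N+1}2\log_2P .$$

## 4. Distributed Weighted Majority with Many Expert Errors

When $k$ is large, the leading term is $2k$, and the effect of parallelism appears in the next term. Our algorithm for this regime uses two learning rates. Leading experts have their advice published and are updated at the serial rate $\eta$. All other experts are updated at rate $\eta/N$.

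Assume $0<\eta\le1/(20N)$ and $4+4\log_2(1/\eta)\le b\le P$. Set

$$\tau=e^{2\eta N}-1,\qquad \epsilon=(1+\tau)\Big(\eta^2+\frac{(1+\tau)\eta}2\Big),\qquad r_0=\frac N\eta\ln\frac{4P}b .$$

Then $\tau<0.11$ and $\epsilon<0.04$. Define

$$\psi(r)=\int_{-\infty}^r\exp\Big(\frac\eta N\min\{u,r_0\}+\eta(u-r_0)_+\Big)\,du .$$

Using the current counts $M$ and $e_p$, give expert $p$ the score $R_p=(1-\epsilon)M-2e_p$ and the weight $w_p=\psi'(R_p)$. Again write $W=\sum_pw_p$ and $\pi_p=w_p/W$. Call $p$ a *leader* if $R_p>r_0-N$. Let $s_{ip}=1$ if $x_{ip}\ne y_i$, and $s_{ip}=-1$ otherwise.

> **Algorithm 3: Two-rate DWM.** In each round:
> 1. $\mathcal A_i$ computes its margin $\nu_i=\sum_p\pi_p(2x_{ip}-1)$. It publishes whether $|\nu_i|\le1/4$, an approximation $\hat\nu_i$ with error at most $\eta^2$, and the advice of the leaders.
> 2. Let $J=\{i:|\nu_i|\le1/4\}$. Agents outside $J$ vote with the weighted majority.
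> 3. With $\sigma_p=\sum_{i\in J}s_{ip}$, the agents in $J$ choose the lexicographically first votes that minimize
> $$F=\sum_{i\in J}(1-2y_i)\hat\nu_i+\frac{(1+\tau)\eta}2\sum_{p\text{ leader}}\pi_p\sigma_p^2 .$$

**Lemma 4.1.** *In Algorithm 3 each agent writes at most $b$ bits per round, and*

$$(1-\epsilon)M\le2m_*+\frac{N\ln(4P/b)+\ln(bN)}\eta .$$

*Proof.* We show that $\Psi=\sum_p\psi(R_p)$ never increases. In a round, agent $i$ contributes $s_{ip}-\epsilon$ to the score of $p$ if it is wrong, and $-(1+s_{ip})$ if it is right.

All these contributions lie in $[-2,1]$, and $\ln\psi'$ is $\eta$-Lipschitz. So at every score considered below, $\psi'$ lies between $w_p/(1+\tau)$ and $(1+\tau)w_p$. Consequently, changing one agent's contribution by a vector $(v_p)$, within this range, cannot decrease the new potential provided that $\sum_p\pi_pv_p\ge\tau\max_p|v_p|$. We make the following changes one agent at a time.

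- If $i\in J$ is right, change its contribution to $s_{ip}-\epsilon$. Here $v_p=1-\epsilon+2s_{ip}$ satisfies $|v_p|\le3$ and has mean at least $1/2-\epsilon>3\tau$.
- If $i\notin J$ is wrong, change its contribution to $0$. Here $v_p=\epsilon-s_{ip}$ satisfies $|v_p|\le2$ and has mean above $1/4>2\tau$.
- If $i\notin J$ is right, change its contribution to $0$. This only raises scores.

The new potential is therefore at most $\sum_p\psi(R_p+\sigma_p-\epsilon|J|)$.

Let $\eta_p=\eta$ for leaders and $\eta_p=\eta/N$ for the other experts, whose scores satisfy $R_p+|\sigma_p|\le r_0$. Then $\psi''\le\eta_p\psi'$ almost everywhere between $R_p$ and $R_p+\sigma_p$. Taylor's formula gives

$$\psi(R_p+\sigma_p-\epsilon|J|)-\psi(R_p)\le w_p\Big(\sigma_p+\frac{(1+\tau)\eta_p}2\sigma_p^2-\frac{\epsilon|J|}{1+\tau}\Big).$$

For non-leaders, $\eta_p\sigma_p^2\le\eta|J|$. Also $\sum_p\pi_p\sigma_p=\sum_{i\in J}(1-2y_i)\nu_i$. Under uniformly random votes on $J$, the linear part of $F$ has mean zero and each $\sigma_p^2$ has mean $|J|$. The minimizing votes thus satisfy $F\le\frac{(1+\tau)\eta}2|J|\,\pi(\text{leaders})$. Summing over $p$, the change in $\Psi$ is at most

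$$W|J|\Big(\eta^2+\frac{(1+\tau)\eta}2-\frac\epsilon{1+\tau}\Big)=0 .$$

Hence $\Psi\le P\psi(0)=PN/\eta$ at all times. A leader has $\psi(R_p)>\psi(0)\,e^{-\eta}\,4P/b$, so there are at most $b/2$ leaders. The rest of the message needs at most $2+2\log_2(1/\eta)\le b/2$ bits.

Finally, if $R_p>r_0$, then $\psi(R_p)\ge\frac{4P}{b\eta}e^{\eta(R_p-r_0)}$. So every expert has $R_p\le r_0+\ln(bN)/\eta$. Applying this to the best expert proves the bound. ∎

**Lemma 4.2.** *Fix a team, a history, a set of $n$ experts, and integers $T\ge1$ and $0\le j\le T$. The environment can force $NT$ mistakes in the next $T$ rounds while at least*

$$\frac n2\,2^{-T}\binom Tj-T^2S$$

*of these experts make at most $jN$ new errors each.*

*Proof.* Apply Lemma 2.2 in each round, with $\delta=1/(4T)$ and fresh randomness. The resulting sets $C_1,\dots,C_T$ are independent. A given expert is absent from exactly $j$ of them with probability at least

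$$\binom Tj2^{-T}(1-2\delta)^T\ge\frac12\binom Tj2^{-T}.$$

Such an expert makes at most $jN$ errors unless it errs in some round $t$ while belonging to $C_t$. The expected number of experts that do so is at most $TS\ln2/(8\delta)\le T^2S$. Some outcome is at least as good as the expectation. ∎

**Theorem 4.3.** *Fix $N$ and $\theta\in[0,1]$. Let $P\to\infty$ with $\min\{b+1,P\}=P^{\theta+o(1)}$, $k/\ln P\to\infty$ and $k=P^{o(1)}$. Then*

$$M^*(N,P,k,b)=2k+(2+o(1))\sqrt{\lambda k\ln P},\qquad\lambda=N(1-\theta)+\theta .$$

*Proof.* We may assume $b\le P$, because $b=P$ already lets the agents publish everything.

*Upper bound.* Take $\eta=\sqrt{\lambda\ln P/k}$, which tends to zero. If $\theta>0$, the assumptions of Algorithm 3 hold for large $P$. Moreover $\epsilon=(1+o(1))\eta/2$, and $N\ln(4P/b)+\ln(bN)=(\lambda+o(1))\ln P$. Lemma 4.1 gives

$$M\le2k+(1+o(1))\Big(k\eta+\frac{\lambda\ln P}\eta\Big),$$

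as required. If $\theta=0$, the same estimate follows from Lemma 2.1 with $\alpha=e^{-2\eta}$, since $\ln\frac2{1+\alpha}\ge\eta-\eta^2/2$.

*Lower bound.* Fix $\zeta\in(0,1)$, and put $\theta_1=1-\theta$ and $\theta_2=\theta$. We play two phases, skipping phase $s$ if $\theta_s=0$. Let

$$j_s=\Big\lfloor\frac{k\theta_s}\lambda\Big\rfloor,\qquad T_s=2j_s+\Big\lfloor2\zeta\theta_s\sqrt{\frac{k\ln P}\lambda}\Big\rfloor .$$

If $\theta_s>0$, then $T_s=P^{o(1)}$ and $T_s-2j_s=o(T_s)$. Stirling's formula gives

$$2^{-T_s}\binom{T_s}{j_s}=\exp\Big(-(1+o(1))\frac{(T_s-2j_s)^2}{2T_s}-O(\ln T_s)\Big)=P^{-\zeta^2\theta_s+o(1)}.$$

In phase 1, apply Lemma 4.2 to all $P$ experts with parameters $T_1,j_1$. For large $P$, the number of experts with at most $Nj_1$ errors is at least

$$P^{1-\zeta^2(1-\theta)+o(1)}-P^{\theta+o(1)}\ge P^\theta.$$

In phase 2, give every agent except $\mathcal A_1$ all-zero advice and label $0$. The vote of $\mathcal A_1$ is then a function of $x_1$ and the history, so Lemma 4.2 applies to it with $N=S=1$. Use it with parameters $T_2,j_2$ on the experts retained from phase 1. At least $P^{(1-\zeta^2)\theta+o(1)}-P^{o(1)}\ge1$ of them make at most $j_2$ further errors.

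Some expert therefore makes at most $Nj_1+j_2\le k$ errors, while the team makes at least

$$NT_1+T_2=2k+2\zeta\sqrt{\lambda k\ln P}-O(N)$$

mistakes. Letting $\zeta\to1$ completes the proof. ∎

At $\theta=0$, the theorem shows that a tuned DWM-I is optimal to second order, even against teams that exchange $P^{o(1)}$ bits before every vote. Its excess over $2k$ is $\sqrt N$ times that of a serial learner. At $\theta=1$ this factor disappears: the team handles $N$ examples per round and matches the serial bound, including the constant. In this regime, then, the second-order cost of parallelism comes entirely from keeping examples private.

Some upper limit on $k$ is necessary in the theorem. Suppose each agent repeats the label it last saw with the same advice vector. Its mistakes on any fixed vector then have alternating labels, so $M\le2k+N2^P$.

## 5. Conclusions and Future Work

We determined what deliberation is worth to a deterministic team in two regimes. With a very accurate expert, the optimum is governed by the single quantity $N(b+1)/(k+1)$, and even a silent team improves on DWM by giving its agents different voting rules. With many expert errors, DWM is optimal to second order until the agents can exchange polynomially many bits in $P$. Beyond that point, two learning rates interpolate optimally between DWM and the serial learner.

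Several questions remain open. We do not have equally sharp results for $N/100<k=O(\ln P)$, or for $k$ beyond $P^{o(1)}$. The constant in Theorem 3.6 is not optimized. Our algorithms use exhaustive search and have not been tested experimentally, so efficient versions would be needed in practice. Finally, the public board corresponds to a complete communication graph, and the optimal bound on sparser graphs is unknown.
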